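# Neural Scaling Laws With Representation Learning: Constraints on the Exponents and a Threshold for Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

In the solvable random feature model of Maloney, Roberts and Sully, a duality between the number of parameters $N$ and the number of training samples $T$ makes the scaling exponents $\alpha_N$ and $\alpha_T$ equal. We ask which exponents can occur when the features are learned. The student is an optimally trained ReLU network of bounded depth, allowed at least two hidden layers. Labels are noiseless, and the input distribution on the unit ball of $\mathbb R^D$ is arbitrary. The loss is the worst case over teachers that one-hidden-layer networks of norm $\epsilon^{1-1/\beta}$ fit to each uniform accuracy $\epsilon$, where $0<\beta\le1$.

We prove that the exponents, whenever they exist and are finite, obey three inequalities depending only on $D$ and $\beta$. Every pair with $\alpha_T\le\alpha_N$ that obeys them occurs. For $\beta\ge D/(D+1)$, and for $D=1$, this determines the entire allowed region. For all $D$ and $\beta$, equal exponents are possible if and only if $\beta\le D/(D+1)$. For teachers of bounded norm ($\beta=1$), every input distribution has $\alpha_N\ge\alpha_T+1/D$.

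## I. Introduction

How to divide a training budget between a larger model and a larger data set is usually decided by extrapolating empirical scaling laws [1, 2]. After the irreducible loss is subtracted, these take the form

$$
\widehat{\mathcal L}(N,T)\sim N^{-\alpha_N}+T^{-\alpha_T}. \tag{1}
$$

The best division depends on the ratio of the exponents, so it matters whether anything ties them together.

Solvable models give conflicting answers. In the random feature model of Maloney, Roberts and Sully [3] one has $\alpha_T=\alpha_N$. Zhang [4] solved that model at arbitrary ridge parameter and traced the equality to a duality between features and samples; see also Refs. [5, 6]. Models built from Zipf-distributed pieces of knowledge instead give $\alpha_T=\alpha_N/(1+\alpha_N)$ [7, 8].

Ref. [4] closes with the expectation that representation learning breaks the duality, and asks whether the exponents still satisfy general inequalities. Later work has computed exponents in particular models. Sparse inputs give $\alpha_T<\alpha_N$ even with frozen features [9]. In a quadratic extension of Ref. [3], the leading correction from feature learning can break the symmetry of the prefactor while preserving the exponents [10]. Other feature-learning models are solved in Refs. [11, 12]. Each of these calculations fixes a family of input distributions.

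The purpose of this paper is to answer the question of Ref. [4] for ReLU networks and *all* input distributions on a ball. We consider optimal training, noiseless labels, and the worst teacher in a class indexed by $\beta\in(0,1]$. The value $\beta=1$ means bounded norm, and smaller $\beta$ means a harder task. In input dimension $D$, define

$$
\kappa=\beta\Bigl(1+\frac1D\Bigr),\qquad \alpha_0=\beta\Bigl(1+\frac3D\Bigr),\qquad \Delta=\kappa-\min(1,2\beta). \tag{2}
$$

We prove that finite exponents always satisfy

$$
\alpha_N\ge\alpha_0,\qquad \alpha_N\ge\alpha_T+\Delta,\qquad \alpha_T\ge\min\Bigl(1,\frac{\alpha_N}{1+\alpha_N-\alpha_0}\Bigr). \tag{3}
$$

Conversely, we construct an input distribution for every solution with $\alpha_T\le\alpha_N$. When $\Delta\ge0$ these are all the solutions. When $\Delta<0$ we do not determine whether $\alpha_T>\alpha_N$ can occur.

Two consequences stand out. First, for $\beta>D/(D+1)$ no input distribution respects the duality. Second, as $\beta\to0$ the two edges of the region we construct become $\alpha_T=\alpha_N$ and $\alpha_T=\alpha_N/(1+\alpha_N)$, the two competing predictions above.

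The closest mathematical work concerns one-hidden-layer networks of bounded norm. Their approximation exponent for uniform inputs is $1+3/D$ [13, 14], which is the first inequality in Eq. (3) at $\beta=1$. Noiseless recovery on a cube is studied for a related class in Ref. [15]. Chen, Long and Wu [16] relate estimation in one space to approximation in a dual space. The second and third inequalities compare the two problems for the same teachers and the same arbitrary distribution. To our knowledge, they and the converse are new.

Several ingredients are borrowed. Lemma 1 is the sparsification method of Matoušek [17] and Siegel [18], with interpolation constraints added. Lemma 3 uses the ridge function representation of Refs. [19, 20]. Lemma 5 is a standard covering argument [21]. The main new step is Proposition 4: a good learning curve forces the inputs to cluster, and a student can exploit the clusters to save parameters.

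We define the model in Sec. II and prove the theorem in Sec. III. We describe the allowed region in Sec. IV, turn to duality in Sec. V, and conclude in Sec. VI. App. A treats frozen features for comparison.

## II. Model

Inputs are drawn from a Borel probability measure $\nu$ on the closed unit ball $\Omega\subset\mathbb R^D$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, $\|\cdot\|_\infty$ for the uniform norm on $\Omega$, and $B(x,r)$ for an open ball. Let $\sigma(y)=y_+=\max(y,0)$.

**Teachers.** Let $\mathcal F_1$ be the uniform closure of the networks

$$
g(x)=\sum_j\theta_j\,\sigma(u_j\cdot x+b_j),\qquad |u_j|=1,\quad |b_j|\le1,\quad \sum_j|\theta_j|\le1, \tag{4}
$$

of arbitrary finite width. Its elements are 1-Lipschitz and bounded by 2. We say that $g$ has norm at most $R$ if $g\in R\mathcal F_1$.

For $0<\beta\le1$, a function $f$ belongs to $\mathcal F_\beta$ if

$$
\text{for every } 0<t\le1 \text{ there is } g\in t^{\beta-1}\mathcal F_1 \text{ with } \|f-g\|_\infty\le t^\beta. \tag{5}
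$$

For $\beta=1$ this gives back $\mathcal F_1$. For $\beta<1$, the class contains a Hölder ball of smoothness $\beta(D+3)/2$ [22], although we will not use this fact.

The class $\mathcal F_\beta$ is convex, symmetric, compact and independent of $\nu$. Taking $t=1$ and $t=\min(1,|x-x'|)$ gives

$$
|f|\le3,\qquad |f(x)-f(x')|\le6|x-x'|^\beta. \tag{6}
$$

We will also use the criterion

$$
f\in R\mathcal F_1,\quad \|f\|_\infty\le\tau,\quad R^\beta\tau^{1-\beta}\le1\quad\Longrightarrow\quad f\in\mathcal F_\beta. \tag{7}
$$

To check it, take $g=0$ in Eq. (5) when $t^\beta\ge\tau$, and $g=f$ otherwise.

**Students.** Let $\mathcal S_N$ consist of the fully connected ReLU networks with at most $\ell$ hidden layers and at most $N$ parameters. All parameters are trainable and unrestricted in size. We fix $\ell\ge2$, and also allow $\ell=1$ when $\beta=1$.

**Test loss.** A training procedure receives $T$ independent inputs from $\nu$ with their exact labels, and returns a student $z\in\mathcal S_N$. It may be randomized and may depend on $\nu$. The optimal test loss is

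$$
\widehat{\mathcal L}(N,T)=\inf_{\text{procedures}}\ \sup_{f\in\mathcal F_\beta}\bigl\langle\|z-f\|_\nu^2\bigr\rangle, \tag{8}
$$

where $\langle\cdot\rangle$ denotes expectation. Its parameter-limited and data-limited versions are

$$
\mathcal A(N)=\sup_{f\in\mathcal F_\beta}\inf_{z\in\mathcal S_N}\|z-f\|_\nu^2,\qquad
\mathcal E(T)=\inf_{\widehat f}\sup_{f\in\mathcal F_\beta}\bigl\langle\|\widehat f-f\|_\nu^2\bigr\rangle. \tag{9}
$$

Here $\widehat f$ is any predictor computed from $T$ samples. Replacing $\widehat f$ by a nearly closest student gives the upper bound in

$$
\max\{\mathcal A(N),\mathcal E(T)\}\le\widehat{\mathcal L}(N,T)\le2\mathcal A(N)+8\mathcal E(T), \tag{10}
$$

and the lower bound is immediate. We say that $\nu$ *has exponents* $(\alpha_N,\alpha_T)$ if these numbers are finite and

$$
\mathcal A(N)=N^{-\alpha_N+o(1)},\qquad \mathcal E(T)=T^{-\alpha_T+o(1)}. \tag{11}
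$$

In that case Eq. (10) gives the scaling law (1), up to $o(1)$ in the exponents.

Below, $K\ge2$ is an arbitrary fixed number used to make remainders negligible. Positive constants $c,C$ may change from line to line. Until Sec. III F they depend only on $D,\beta,\ell,K$, and not on $\nu$.

## III. Solution

### A. Tools

We use three published results.

*Cuttings* [23]. Given $k$ hyperplanes in $\mathbb R^D$, counted with multiplicity, and $1\le q\le k$, space can be divided into at most $Cq^D$ possibly unbounded simplices. The interior of each meets at most $k/q$ of the hyperplanes.

*Partial coloring* [24]. Suppose finitely many $v_i\in\mathbb R^k$ and $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le k/16$. Then some $\zeta\in[-1,1]^k$ has $|v_i\cdot\zeta|\le c_i|v_i|$ for all $i$, and has at least $k/2$ coordinates equal to $\pm1$. Ref. [24] obtains coordinates arbitrarily close to $\pm1$, and compactness gives this version.

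*Counting students* [25, 26]. A ReLU architecture with $N$ parameters and bounded depth has pseudo-dimension at most $CN\log N$. A class with values in $[-3,3]$ and pseudo-dimension $p\ge1$ is covered by $(2+1/\epsilon)^{Cp}$ balls of radius $\epsilon$ in any $L^2(\nu)$.

There are at most $(N+1)^\ell$ architectures in $\mathcal S_N$. Clipping a student to $[-3,3]$ increases neither the pseudo-dimension nor its distance to a teacher. Hence, for $N\ge2$,

$$
\epsilon^2>\mathcal A(N)\ \Longrightarrow\ \mathcal F_\beta\text{ is covered by }(2+1/\epsilon)^{CN\log N}\text{ balls of radius }2\epsilon\text{ in }L^2(\nu). \tag{12}
$$

### B. Compressing the teacher

We first remove neurons from a wide network while keeping its values on a prescribed set.

**Lemma 1.** *Let $g\in\mathcal F_1$, $n\ge2$, and $S\subset\Omega$ with $|S|\le n$. There is a network $g'$ of the form (4), with at most $Cn$ neurons, such that $g'=g$ on $S$ and*

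$$
\operatorname{Lip}(g-g')\le\eta_n\equiv Cn^{-(D+1)/(2D)}\sqrt{\log n}. \tag{13}
$$

*Proof.* Networks of the form (4) with at most $Cn$ neurons form a compact set, so it suffices to treat $g$ of finite width. Write $g=\sum_{j=1}^mw_j\varphi_j$, where $w_j>0$, $\sum_jw_j\le1$, and each $\varphi_j$ is a neuron or its negative.

Suppose $m\ge C_1n$ for a large constant $C_1$. Let $J$ index the $k=\lceil m/2\rceil$ smallest weights. Each of them is at most $2/m$. The corresponding hyperplanes divide space into at most $Ck^D$ open cells, and the gradients $\nabla\varphi_j$, $j\in J$, are constant on each cell.

Take a cutting with $q=ck^{1/D}$, where $c$ is small enough that there are at most $k/(64D)$ simplices. Inside each simplex choose a reference point on none of the hyperplanes. Every cell is separated from some reference point by at most $Ck^{1-1/D}$ hyperplanes.

Consider perturbations $e_\zeta=\sum_{j\in J}\zeta_jw_j\varphi_j$. We impose the following constraints with $c_i=0$:

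- $\sum_j\zeta_jw_j=0$;
- $e_\zeta=0$ on $S$;
- $\nabla e_\zeta=0$ at every reference point.

There are at most $1+n+k/64\le k/32$ of them.

For each cell and each coordinate, the difference between that component of $\nabla e_\zeta$ on the cell and at its reference point has the form $v\cdot\zeta$. Only separating hyperplanes contribute, so

$$
|v|\le\frac Cm\sqrt{k^{1-1/D}}\le Cm^{-(D+1)/(2D)}.
$$

We constrain these differences with $c_i=C\sqrt{\log k}$, chosen so that they contribute at most 1 to $\sum_ie^{-c_i^2/16}$.

Partial coloring now applies. After replacing $\zeta$ by $-\zeta$ if necessary, at least $k/4$ coordinates equal $-1$. The network $g+e_\zeta$ therefore has at most $7m/8$ neurons. Its weights are nonnegative and have the same sum, its values on $S$ are unchanged, and

$$
\operatorname{Lip}(e_\zeta)\le Cm^{-(D+1)/(2D)}\sqrt{\log m}.
$$

Repeat until $m<C_1n$. The widths decrease geometrically, so the errors sum to Eq. (13). ∎

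It follows that clustered inputs need few parameters.

**Proposition 2.** *For every $\nu$, every $n\ge2$, and every nonempty $S\subset\Omega$ with $|S|\le n$,*

$$
\mathcal A(Cn\log^2n)\le Cn^{-\kappa}\log^3n\int\operatorname{dist}(x,S)^{2\beta}\,d\nu+n^{-K}. \tag{14}
$$

*Proof.* Write $d(x)=\operatorname{dist}(x,S)$. For $\beta=1$, Lemma 1 directly gives a student with one hidden layer and pointwise error at most $\eta_nd(x)$.

In general, let $g_i$ be the approximation to $f$ in Eq. (5) at $t=2^{-i}$. Set $f_0=g_0$ and $f_i=g_i-g_{i-1}$ for $1\le i\le I$. Then $\|f_i\|_\infty\le3\cdot2^{-\beta i}$, and $f_i$ has norm at most $2\cdot2^{(1-\beta)i}$.

Compress $f_i$ by Lemma 1 and clip the result at $\pm3\cdot2^{-\beta i}$. The error at $x$ is at most

$$
6\min\bigl\{2^{-\beta i},\,2^{(1-\beta)i}\eta_nd(x)\bigr\}\le6\bigl(\eta_nd(x)\bigr)^\beta,
$$

because $\min(a,b)\le a^{1-\beta}b^\beta$.

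Each clipping uses two ReLU units in a second hidden layer. The sum of the clipped networks is thus a student $z$ with at most $CnI^2$ parameters, and

$$
|z(x)-f(x)|\le6(I+1)\bigl(\eta_nd(x)\bigr)^\beta+2^{-\beta I}.
$$

Take $I=\lceil C\log n\rceil$, square, and use $\eta_n^{2\beta}\le Cn^{-\kappa}\log n$. ∎

Taking $S$ to be a $Cn^{-1/D}$-net of $\Omega$, and noting that $\alpha_0=\kappa+2\beta/D$, we obtain for every $\nu$

$$
\mathcal A(N)\le N^{-\alpha_0+o(1)}. \tag{15}
$$

The same net gives a uniform covering estimate. Use Eq. (5) with $t=n^{-(D+3)/(2D)}$ and compress $g$. The total uniform error is at most $Cn^{-\alpha_0/2}\sqrt{\log n}$. The resulting network has $Cn$ parameters of size at most $n^C$, which we may round to precision $n^{-C}$. Therefore

$$
\mathcal F_\beta\text{ is covered by }n^{Cn}\text{ uniform balls of radius }Cn^{-\alpha_0/2}\sqrt{\log n}. \tag{16}
$$

### C. Localized teachers

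Our lower bounds use teachers supported in small balls. Fix a smooth function $0\le\chi\le1$ that is supported in $B(0,1)$ and equals 1 on $B(0,1/2)$.

**Lemma 3.** *Let $B(x_i,r)$, $1\le i\le n$, be disjoint balls with centers in $\Omega$ and $r\le1$. For all signs $s_i=\pm1$,*

$$
f_s(x)=\tau\sum_is_i\,\chi\Bigl(\frac{x-x_i}r\Bigr) \tag{17}
$$

*belongs to $\mathcal F_\beta$ in each of the following cases:*

*(a) $\tau^2=c\,r^{2\beta}n^{-2\beta}$;*

*(b) $\tau^2=c\,r^{2\beta}n^{-\kappa}$, if the centers form an $m\times\dots\times m$ grid of spacing $2r$.*

*If also $T\ge2$ and every ball has mass at most $1/T$, then*

$$
\mathcal E(T)\ge\frac{\tau^2}4\sum_i\nu\bigl(B(x_i,r/2)\bigr). \tag{18}
$$

*Proof.* Let $\psi$ be smooth and supported in the unit ball, and write $H$ for the Sobolev space $H^{(D+3)/2}(\mathbb R^D)$. Fourier inversion in polar coordinates gives

$$
\psi(x)=\int_{S^{D-1}}\psi_u(u\cdot x)\,du,\qquad
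\psi_u(y)=\frac1{2(2\pi)^D}\int_{\mathbb R}|\xi|^{D-1}\widehat\psi(\xi u)e^{i\xi y}\,d\xi.
$$

By Plancherel's theorem,

$$
\begin{aligned}
\iint(1+y^2)|\psi_u''(y)|^2\,dy\,du
&\le C\int_{\mathbb R^D}\Bigl[|\xi|^{D+3}\bigl(|\widehat\psi|^2+|\nabla\widehat\psi|^2\bigr)+|\xi|^{D+1}|\widehat\psi|^2\Bigr]d\xi\\
&\le C\|\psi\|_H^2.
\end{aligned} \tag{19}
$$

The last step uses the support of $\psi$ to bound the $H$ norm of its product with a coordinate function. Cauchy–Schwarz then gives $\iint|\psi_u''|\,dy\,du\le C\|\psi\|_H$.

For $x_0\in\Omega$ and $0<R\le4\sqrt D$, let $F(x)=R\psi((x-x_0)/R)$. Its ridge profiles are $F_u(y)=R\psi_u((y-u\cdot x_0)/R)$, and $\|F_u''\|_{L^1}=\|\psi_u''\|_{L^1}$. Taylor's formula gives, on $\Omega$,

$$
F(x)=\text{affine function}+\int_{S^{D-1}}\int_{-1}^1F_u''(b)\,\sigma(u\cdot x-b)\,db\,du. \tag{20}
$$

The integral has norm at most $C\|\psi\|_H$. Since $\|\psi\|_\infty\le C\|\psi\|_H$, the affine part is bounded on $\Omega$ by $C\|\psi\|_H$. Its norm obeys the same bound, by the identities $y=\sigma(y)-\sigma(-y)$ and $2=\sigma(1+y)+\sigma(1-y)$ for $|y|\le1$. Thus $\psi((x-x_0)/R)$ has norm at most $C\|\psi\|_H/R$.

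Taking $\psi=\chi$ shows that the sum in Eq. (17) has norm at most $Cn/r$. Its uniform norm is at most 1, so Eq. (7) proves (a).

For a grid, write the whole sum as $\psi((x-x_1)/R)$ with $R=2\sqrt D\,mr$. We have $R\le4\sqrt D$ because the grid lies in $\Omega$. Derivatives of $\psi$ of order $k$ are bounded by $Cm^k$, so interpolation gives $\|\psi\|_H\le Cm^{(D+3)/2}$. The sum therefore has norm at most $Cn^{(D+1)/(2D)}/r$, and Eq. (7) proves (b).

Finally, draw the signs independently and uniformly. With probability at least $(1-1/T)^T\ge1/4$, no training input falls in the $i$th ball. On that event $s_i$ is independent of the data, so the expected squared error at each point of $B(x_i,r/2)$ is at least $\tau^2$. Summing gives Eq. (18). ∎

### D. From data to parameters

**Proposition 4.** *For every $\nu$ and every $T\ge2$,*

$$
\mathcal A(CT\log^3T)\le CT^{-\Delta}(\log T)^4\,\mathcal E(T)+CT^{-K}. \tag{21}
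$$

*Proof.* For $x\in\Omega$, let $\rho(x)\in[0,2]$ be the smallest radius at which the closed ball around $x$ has mass at least $1/T$. This 1-Lipschitz function is familiar from geometric inference [27].

Choose a dyadic $r_0$ with $r_0^{2\beta}\le T^{-K}$ and $\log(1/r_0)\le C\log T$. Partition $\Omega$ into

$$
X_r=\{r<\rho\le2r\}\quad(r=1,\tfrac12,\dots,r_0),\qquad X_*=\{\rho\le r_0\}.
$$

Let $S_r$ be a maximal $r/2$-separated subset of $X_r$. The closed balls of radius $2r$ around its points have mass at least $1/T$, and any point lies in at most $C$ of them. Hence $|S_r|\le CT$. For the same reason, a maximal $r_0$-separated subset $S_*$ of $X_*$ has at most $CT$ points.

The balls $B(x,r/2)$, $x\in S_r$, cover $X_r$, and each $B(x,r)$ has mass less than $1/T$. We apply Lemma 3(a) in two ways.

Applying it to one ball at a time and summing gives

$$
r^{2\beta}\nu(X_r)\le CT\,\mathcal E(T).
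$$

Alternatively, each point of $S_r$ has at most $C$ others within distance $2r$. We can therefore split $S_r$ into at most $C$ families in which the balls of radius $r$ are disjoint. Applying the lemma to each family gives

$$
r^{2\beta}\nu(X_r)\le CT^{2\beta}\mathcal E(T).
$$

Let $S$ be the union of $S_*$ and all the $S_r$. Then $|S|\le CT\log T$, and

$$
\int\operatorname{dist}(x,S)^{2\beta}d\nu\le CT^{\min(1,2\beta)}(\log T)\,\mathcal E(T)+T^{-K}. \tag{22}
$$

Inserting this into Eq. (14) with $n=\lceil CT\log T\rceil$ proves the claim. ∎

### E. From parameters to data

For the opposite comparison we must control large errors on sets that the training inputs miss.

**Lemma 5.** *Let $T\ge2$, $0<a\le4$ and $\tau_n=\Lambda n^{-a/2}$. Let $\mathcal U$ be a class of functions bounded by $\Lambda$. Suppose that for each $2\le n\le T$ it is covered by $T^{Cn}$ uniform balls of radius $\tau_n$. Fix a power of two $N\le T$.*

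*With probability at least $1-T^{-K}$, every $v\in\mathcal U$ with $|v|\le\tau_N$ at all $T$ training inputs satisfies*

$$
\int v^2\,\mathbf 1\{|v|>3\tau_N\}\,d\nu\le C\Lambda^2\log^2T\;\frac{N^{(1-a)_+}}T. \tag{23}
$$

*Proof.* For each dyadic $2\le n\le N$ and each center $v'$ of the $n$th cover, consider the set $\{|v'|>2\tau_n\}$. A set of mass $p$ is missed with probability at most $e^{-pT}$. By a union bound, with the stated probability every such set that is missed has mass at most $Cn\log T/T$.

If $v$ is as in the statement and $v'$ is its center, this set is missed and contains $\{|v|>3\tau_n\}$. The layer $3\tau_n<|v|\le3\tau_{n/2}$ thus contributes at most $C\Lambda^2n^{1-a}\log T/T$. Sum over dyadic $n$. ∎

**Proposition 6.** *For every $\nu$ and every power of two $N$ with $2\le N\le T$,*

$$
\mathcal E(T)\le C\mathcal A(N)+C\,\frac{N^{(1-\alpha_0)_+}\log^3T}T. \tag{24}
$$

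*Proof.* Set $\epsilon^2=\mathcal A(N)+1/T$, $\Lambda=C\sqrt{\log T}$ and $\tau=\Lambda N^{-\alpha_0/2}$. Intersect the covers in Eqs. (12) and (16). This partitions $\mathcal F_\beta$ into at most $\exp(CN\log^2T)$ sets, each of $L^2(\nu)$ diameter at most $4\epsilon$ and uniform diameter at most $\tau$. Choose one representative from each.

Among the representatives whose training residuals are all at most $\tau$ in absolute value, let $\widehat f$ minimize the mean squared training error $\|\widehat f-f\|_T^2$. The representative $f^\circ$ of the set containing $f$ is eligible.

For independent copies of a variable $W\in[0,b]$ with sample mean $\overline W$, the inequality $\langle e^{-W/b}\rangle\le e^{-\langle W\rangle/(2b)}$ gives

$$
\Pr\bigl\{\langle W\rangle>2\overline W+2by/T\bigr\}\le e^{-y}.
$$

Apply this to $W=\min\{(g-f)^2,9\tau^2\}$ for every representative $g$. With probability at least $1-T^{-K}$,

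$$
\int\min\{(\widehat f-f)^2,9\tau^2\}\,d\nu\le2\|f^\circ-f\|_T^2+C\tau^2\frac{N\log^2T}T. \tag{25}
$$

The first term on the right has expectation at most $32\epsilon^2$.

Errors larger than $3\tau$ are controlled by Lemma 5 with $\mathcal U=\mathcal F_\beta-f$ and $a=\alpha_0$. Its hypothesis is Eq. (16). On the exceptional events the loss is at most 36. Adding these contributions gives Eq. (24). ∎

The construction in the next subsection needs one more upper bound.

**Proposition 7.** *Let $T\ge2$ and $T^{-K}\le h\le3$. Suppose every ball of radius $h$ centered in the support of $\nu$ has mass at least $(K+1)\log T/T$. Any procedure that returns an element of $\mathcal F_\beta$ fitting $2T$ samples exactly has expected loss at most*

$$
Ch^{2\beta}\,T^{-\min(1,\kappa)}\log^3T+CT^{-K}. \tag{26}
$$

*Proof.* Take a maximal $2h$-separated subset of the support. The balls of radius $h$ around its points are disjoint, so there are at most $T$ of them. With probability at least $1-T^{-K}$, each contains one of the first $T$ inputs. Condition on such inputs. Every $x$ in the support is then within $3h$ of the nearest one, which we call $\pi(x)$.

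On the support, consider the class

$$
\mathcal U=\{w-w\circ\pi:\ w\in2\mathcal F_\beta\}.
$$

It is bounded by $Ch^\beta$, by Eq. (6). It contains $\widehat f-f$, because $\widehat f-f$ vanishes at each $\pi(x)$.

Given $2\le n\le T$, apply Eq. (5) to $w/2$ with $t=(h/3)n^{-(D+1)/(2D)}$, and compress the approximant by Lemma 1. This changes $w-w\circ\pi$ by at most

$$
Ct^\beta+Ct^{\beta-1}\eta_nh\le Ch^\beta n^{-\kappa/2}\sqrt{\log T}.
$$

The compressed network has $Cn$ parameters of size at most $T^C$. Rounding them to precision $T^{-C}$ verifies the hypothesis of Lemma 5, with $a=\kappa$ and $\Lambda=Ch^\beta\sqrt{\log T}$.

Apply that lemma to the remaining $T$ inputs with $T/2<N\le T$, and add the contribution $9\tau_N^2$ of the smaller errors. ∎

### F. Saturating the bounds

Fix a finite pair $(\alpha_N,\alpha_T)$ that satisfies Eq. (3) and $\alpha_T\le\alpha_N$. Constants may now depend on this pair. We construct

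$$
\nu=\tfrac12(\nu_1+\nu_2),
$$

where $\nu_1$ lies near the origin and fixes $\alpha_N$, while $\nu_2$ lies near $-e_1/2$ and fixes $\alpha_T$. Here $e_1$ is a coordinate unit vector.

For the upper bounds we will verify two properties of each component $\nu_i$:

- **(P1)** For each $n$, some set $S$ of at most $Cn$ points has $\int\operatorname{dist}(x,S)^{2\beta}d\nu_i\le Cn^{\kappa-\alpha_N}$.
- **(P2)** The data-limited loss for $\nu_i$ is at most $T^{-\alpha_T+o(1)}$.

Given (P1), Proposition 2 applied to the union of the two sets shows that $\mathcal A(N)\le N^{-\alpha_N+o(1)}$ for $\nu$. Given (P2), we train separately on the two disjoint supports. Each receives at least $T/4$ samples except with exponentially small probability, in which case we predict zero. Hence $\mathcal E(T)\le T^{-\alpha_T+o(1)}$. We prove the matching lower bounds for $\nu$ as we define the components.

**The first component.** Define $\lambda$ by $\alpha_N=\kappa+2\beta\lambda/D$. The condition $\alpha_N\ge\alpha_0$ says that $\lambda\ge1$. For $j\ge1$, set

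$$
n_j=2^{jD},\qquad \delta_j=c\,2^{-\lambda j},\qquad G_j=\delta_j\{1,\dots,2^j\}^D. \tag{27}
$$

Let $\nu_1$ be the mixture of the uniform distributions on the $G_j$, with weights proportional to $j^{-2}$.

The cubes $[0,2^j\delta_j]^D$ are nested. Consequently $G_1\cup\dots\cup G_j$ is a $\sqrt D\,\delta_j$-net of the support, with at most $2n_j$ points. This proves (P1).

Each point of this net has mass at least $c/(j^2n_j)$. For large $T$, take the largest $j$ with $n_j\le T/\log^4T$, and apply Proposition 7 with $h=2\sqrt D\,\delta_j$ and $K$ large. The resulting exponent is

$$
\min(1,\kappa)+2\beta\lambda/D=\alpha_N-\Delta_+\ge\alpha_T.
$$

Here we used $\Delta_+=(\kappa-1)_+$, which holds because $\kappa\le2\beta$. This proves (P2).

For the lower bound, Lemma 3(b) supplies teachers with arbitrary values $\pm\tau$ on $G_j$, where $\tau^2=cn_j^{-\alpha_N}$. By the Gilbert–Varshamov bound, there are $e^{cn_j}$ sign vectors that differ pairwise in at least $n_j/8$ places. Their teachers are separated by $c\tau/j$ in $L^2(\nu)$.

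Let $\epsilon$ be one fifth of that separation. If $N\le n_j/j^3$, the covering number in Eq. (12) is at most $e^{Cn_j/j}$, which is too small for large $j$. Thus $\mathcal A(N)\ge\epsilon^2$. Choosing the smallest admissible large $j$ gives $\mathcal A(N)\ge N^{-\alpha_N-o(1)}$.

**The second component, when $\alpha_T\ge1$.** Write $\alpha_T=1+2\beta\omega$ with $\omega\ge0$. Let $\nu_2$ give mass $2^{-j-1}$ to the point $x_j$, where

$$
x_0=-e_1/2,\qquad x_j=x_0+c\,j^{-1}2^{-\omega j}e_1\quad(j\ge1). \tag{28}
$$

Taking the first $n$ atoms proves (P1), with an exponentially small error.

For (P2), memorize the observed labels and predict $f(x_0)$ elsewhere, or zero if $x_0$ was not observed. By Eq. (6), the loss is at most

$$
C2^{-T}+C\sum_{j\ge1}2^{-j(1+2\beta\omega)}\exp(-T2^{-j-1})\le CT^{-\alpha_T}.
$$

The point $x_j$ is at distance at least $cj^{-2}2^{-\omega j}$ from the rest of the support of $\nu$. Applying Eq. (18) to a single ball around it, with $j=\lceil\log_2T\rceil$, gives $\mathcal E(T)\ge T^{-\alpha_T-o(1)}$.

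**The second component, when $\alpha_T<1$.** In this case Eq. (3) forces $\alpha_0<1$. The function $y/(1+y-\alpha_0)$ then increases from $\alpha_0$ to 1 on $[\alpha_0,\infty)$. By Eq. (3), there is a $p\ge0$ such that

$$
\alpha_T=\frac{p+\alpha_0}{1+p},\qquad \alpha_N\le p+\alpha_0. \tag{29}
$$

Choose disjoint cubes of side $c/j^2$ near $-e_1/2$. Divide the $j$th into $n_j$ equal subcubes. Let $\nu_2$ spread a mass proportional to $j^{-2}n_j^{-p}$ uniformly over their centers.

For $n_j\le n<n_{j+1}$, let $S$ contain the first $j$ grids and a $Cn^{-1/D}$-net of $\Omega$. Then

$$
\int\operatorname{dist}(x,S)^{2\beta}d\nu_2\le Cn^{-p-2\beta/D}=Cn^{\kappa-(p+\alpha_0)},
$$

which proves (P1). By Proposition 2, it also shows that $\mathcal A(N)\le N^{-(p+\alpha_0)+o(1)}$ for $\nu_2$ alone. Proposition 6 with $N$ of order $T^{1/(1+p)}$ now proves (P2).

Finally, take the first grid whose individual atoms have mass at most $1/T$. It has $n_j=T^{1/(1+p)+o(1)}$ points. The ball inscribed in each subcube contains no other atom. Lemma 3(b) therefore gives

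$$
\mathcal E(T)\ge n_j^{-p-\kappa-2\beta/D-o(1)}=T^{-\alpha_T-o(1)}.
$$

This completes the construction.

### G. Result

**Theorem.** *Fix $D\ge1$, $0<\beta\le1$, and a depth bound $\ell\ge2$, or $\ell\ge1$ if $\beta=1$. Consider the optimal worst-case noiseless loss of Sec. II, with $\alpha_0$ and $\Delta$ as in Eq. (2).*

1. *If a distribution on $\Omega$ has exponents $(\alpha_N,\alpha_T)$, then*
$$
\alpha_N\ge\alpha_0,\qquad \min\Bigl(1,\frac{\alpha_N}{1+\alpha_N-\alpha_0}\Bigr)\le\alpha_T\le\alpha_N-\Delta. \tag{30}
$$
2. *Every finite pair that satisfies Eq. (30) and $\alpha_T\le\alpha_N$ is the pair of exponents of some distribution on $\Omega$.*

*In particular, if $\beta\ge D/(D+1)$ or $D=1$, then Eq. (30) describes exactly the pairs that occur.*

*Proof.* The bound $\alpha_N\ge\alpha_0$ is Eq. (15). Proposition 4 gives $\alpha_N\ge\min(\alpha_T+\Delta,K)$, and $K$ is arbitrary.

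For the lower bound on $\alpha_T$, use Proposition 6. If $\alpha_0<1$, take $N$ of order $T^{1/(1+\alpha_N-\alpha_0)}\le T$. If $\alpha_0\ge1$, take $N$ of order $T$.

The second statement was proved in Sec. III F. In the two cases named at the end we have $\Delta\ge0$, so Eq. (30) already implies $\alpha_T\le\alpha_N$. ∎

The finite-size inequalities (21) and (24) hold even when the losses do not follow power laws.

## IV. Discussion

### A. Three regimes

For each $\alpha_N\ge\alpha_0$, Table I lists all values $\alpha_T\le\alpha_N$ that occur. In the last two rows, any additional values would have to lie in $\alpha_N<\alpha_T\le\alpha_N+|\Delta|$, where $|\Delta|\le\beta(1-1/D)$.

| Teacher class | Values of $\alpha_T$ |
|---|---|
| $\frac D{D+1}<\beta\le1$ | $1\le\alpha_T\le\alpha_N-\Delta$, with $\Delta>0$ |
| $\frac D{D+3}\le\beta\le\frac D{D+1}$ | $1\le\alpha_T\le\alpha_N$ |
| $0<\beta<\frac D{D+3}$ | $\frac{\alpha_N}{1+\alpha_N-\alpha_0}\le\alpha_T\le\alpha_N$ |

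*Table I. The allowed region on and below the line of equal exponents.*

### B. Bounded norm and the ridgeless limit

For $\beta=1$ the entire region is

$$
\alpha_T\ge1,\qquad \alpha_N\ge\max\Bigl(1+\frac3D,\ \alpha_T+\frac1D\Bigr). \tag{31}
$$

Here the optimal procedure can be replaced by a concrete one. Fit the data exactly with a one-hidden-layer network of unrestricted width that minimizes $\sum_j|\theta_j|$, with neurons normalized as in Eq. (4). This is the ridgeless limit of training with that penalty, and it requires no knowledge of $\nu$.

Its worst-case loss is at least $\mathcal E(T)$, so it inherits the gap inequality. Its output belongs to $\mathcal F_1$, so Proposition 7 with $h=3$ gives a data exponent of at least 1. For the distributions of Sec. III F we have $\omega\le\lambda/D$, so the same proposition applies with $h=T^{-\omega+o(1)}$ and gives the exponent $1+2\omega=\alpha_T$. Thus Eq. (31) is also the exact region when $\alpha_T$ is defined by minimum-norm interpolation.

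### C. Small exponents

For every $D$ and $\beta$, the theorem implies

$$
\alpha_N-\alpha_T<\frac{\alpha_N^2}{1+\alpha_N}. \tag{32}
$$

When $\alpha_N$ is small, the data exponent can therefore fall below it only at second order. The relation of Refs. [7, 8] is the limiting case.

As an illustration, $\alpha_N=0.34$ forces $\alpha_T>0.25$, and the fit of Ref. [2] is $(0.34,0.28)$. Those experiments use a different loss and limited training, so they lie outside the hypotheses of the theorem.

## V. Duality

The theorem decides when the two exponents can agree.

**Corollary.** *In the setting of the theorem, a distribution with equal finite exponents exists if and only if $\beta\le D/(D+1)$. In that case every common value $\alpha\ge\alpha_0$ occurs.*

*Proof.* If $\beta>D/(D+1)$, then $\Delta>0$ and Eq. (30) excludes equality. Otherwise $\Delta\le0$, and $(\alpha,\alpha)$ satisfies Eq. (30) for all $\alpha\ge\alpha_0$. ∎

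By Eq. (10), minimizing the loss at fixed $NT$ gives $T=N^{\alpha_N/\alpha_T+o(1)}$. Above the threshold, the optimal number of samples per parameter must therefore grow as a positive power of $N$, for every distribution that has exponents.

Our setting differs from that of Ref. [4] in having nonlinear neurons and a worst-case teacher, as well as learned features. The first two changes alone do not force a gap. Call a student *frozen* if it has $N$ first-layer neurons chosen before training and output weights that depend linearly on the labels. Ridge regression on random features is an example. For $\beta=1$ and uniform inputs on a cube in $\Omega$, App. A shows that the optimal worst-case loss of frozen students satisfies, for large $N$ and $T$,

$$
c\Bigl(\frac1N+\frac1T\Bigr)^{3/D}\le\widehat{\mathcal L}_{\rm frozen}(N,T)\le C\Bigl(\frac1N+\frac{\log T}T\Bigr)^{3/D}. \tag{33}
$$

This is the self-dual form of Refs. [3, 4], with $\alpha=3/D$. Once the features are learned, Eq. (31) excludes equal exponents for these inputs and for all others.

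The proof shows where the asymmetry comes from. A teacher can place its whole norm in one small region that the samples miss. A student with unlimited data faces a milder obstacle, because a neuron fails to be affine only along a hyperplane. In Lemma 1, only a fraction $n^{-1/D}$ of the hyperplanes separates a point from its reference point. At $\beta=1$, this fraction is the factor $T^{-1/D}$ in Eq. (21).

## VI. Conclusions

We have derived inequalities between the parameter and data exponents of optimally trained ReLU networks, for noiseless worst-case teachers in $\mathcal F_\beta$ and arbitrary inputs in a ball. They are sharp throughout the half-plane $\alpha_T\le\alpha_N$. They determine the whole allowed region when $\beta\ge D/(D+1)$ or $D=1$, and they locate the threshold for duality at $\beta=D/(D+1)$ in every dimension.

For $D\ge2$ and $\beta<D/(D+1)$, we have bounded the possible excess of $\alpha_T$ over $\alpha_N$ but have not decided whether it can be positive. Our results also concern optimal training over a whole class of teachers. It remains to be seen which of the inequalities survive under gradient descent with limited compute, or for a typical teacher from a prescribed ensemble.

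## Appendix A: Frozen features

We prove Eq. (33). Here $\nu$ is uniform on a cube in $\Omega$, and constants may depend on the cube.

**Upper bound.** Divide the cube into subcubes of side $h\asymp(\log T/T)^{1/D}$. In each, fix a scaled copy of a nondegenerate simplex. For a suitable constant in $h$, with probability at least $1-T^{-3}$ there is a sample within $ch$ of every vertex. Let $\mathcal I$ be affine interpolation at these samples in each subcube. On the exceptional event, predict zero.

For a single neuron $\varphi$, the interpolation is exact unless its hyperplane meets the subcube. Such subcubes have total mass at most $Ch$, and the error on them is at most $Ch$. Therefore $\|\varphi-\mathcal I\varphi\|_\nu^2\le Ch^3$.

Now exchange the roles of the input and the weights. By homogeneity, normalize neurons so that $\max_i|u_i|=1$ and $|b|\le\sqrt D$. These parameters fill finitely many $D$-dimensional boxes. Place the frozen neurons on grids of spacing $h'\asymp N^{-1/D}$ in the boxes.

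Multilinear interpolation in $(u,b)$ reproduces $\sigma(u\cdot x+b)$ exactly unless $|u\cdot x+b|\le Ch'$. This set of inputs has mass at most $Ch'$, and the error on it is at most $Ch'$. If $\Pi$ is the orthogonal projection onto the span of the frozen neurons, then $\|\varphi-\Pi\varphi\|_\nu^2\le Ch'^3$.

The student $\Pi\mathcal If$ is linear in the labels. Its squared error is at most $C(h^3+h'^3)$ on each neuron. By convexity and continuity, the same bound holds on $\mathcal F_1$.

**Lower bound.** Draw a single-neuron teacher with $(u,b)$ uniform on $S^{D-1}\times[-1,1]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its second-moment operator on $L^2(\nu)$. Up to a constant, they are the squared singular values of

$$
(\mathsf Ka)(x)=\iint a(u,b)\,\sigma(u\cdot x-b)\,db\,du.
$$

Consider the span of $m^D$ disjoint bumps $\chi((x-x_i)/r)$ on a grid filling the cube. Every $\psi$ in this space has $\|\psi\|_H\le Cm^{(D+3)/2}\|\psi\|_\nu$. By Eqs. (19) and (20), it equals an affine function plus $\mathsf Ka$. Both terms depend linearly on $\psi$, and $\|a\|_{L^2}\le C\|\psi\|_H$.

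The affine part vanishes on a subspace of dimension at least $m^D-D-1$. On the corresponding space of coefficients, $\|\mathsf Ka\|_\nu\ge cm^{-(D+3)/2}\|a\|_{L^2}$. The min-max principle gives $\lambda_I\ge cI^{-1-3/D}$.

Given its neurons and training inputs, a frozen student takes values in a linear space of dimension at most $n=\min(N,T)$ that does not depend on the teacher. Its average loss, and hence its worst-case loss, is at least $\sum_{I>n}\lambda_I\ge cn^{-3/D}$. ∎
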